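# Structure Recovery of Sparse Chain Graphs from Small Marginals

Claude

*Autonomous unpublished manuscript*

This paper asks whether a sparse chain graph (CG) can be recovered, without faithfulness, when only a bounded number of variables are observed together. The answer is yes if every vertex has at most two parents and neighbours in total, and no if three are allowed. For every $k$, we construct two strictly positive binary CG distributions of the latter kind which have exactly the same marginals on all sets of $k$ variables but different structures.

## 1. Introduction

Chain graphs, with the Lauritzen–Wermuth–Frydenberg Markov property [1, 2], include undirected graphs (UGs) and directed acyclic graphs (DAGs). Zhao, Luo, and Xi [3] showed that the edges at a set $A$ of variables, and some of their directions, can be recovered from the marginal distribution of $A\cup C$ when $C$ separates $A$ from the other variables. They proposed using this in split questionnaire surveys, where each respondent answers only some of the questions. However, $C$ must contain the Markov blanket of $A$, which can be arbitrarily large even when every vertex has degree at most three. This raises the question of whether a sparse CG can always be recovered from short questionnaires.

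Suppose that each vertex has at most $d$ parents and neighbours in total. Under faithfulness, tests involving at most $d+3$ variables recover the Markov equivalence class [4]. For UGs and DAGs, faithfulness is unnecessary: a standard entropy argument shows that the marginals of $d+1$ variables determine the distribution within the class, and hence every graph compatible with it. Related quantitative results are given in [5–7]. On the negative side, [8] studies causal structures that limited marginals cannot distinguish, and [9] gives distributions with different skeletons and equal low-order marginals in a model class that depends on the order. Evans [10] showed that CG models with long complexes can be close to each other to high order. None of these results decides the question for CGs with fixed $d$. The difficulty is that the normalizing constant of a chain component depends on all of its parents at once.

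In this paper, we show that marginals of bounded size suffice if and only if $d\le2$. The counterexamples for $d=3$ are exact, strictly positive, and binary, and they use only pairwise potentials. We also show that a distribution with small Markov blankets is distinguished by small marginals from every sparse CG distribution, however large the blankets of the latter are.

Section 2 fixes notation. The results are stated and proved in Section 3 and discussed in Section 4.

## 2. Notation and Definitions

A CG $\mathcal G$ on a finite set $V$ has lines and arrows, and no cycle that contains an arrow and traverses all its arrows forwards. Its chain components are the connected components formed by the lines. The boundary $\mathrm{bd}(v)$ consists of the parents and neighbours of $v$, and $\mathrm{cl}(v)=\mathrm{bd}(v)\cup\{v\}$. The *boundary size* of $\mathcal G$ is $\max_v|\mathrm{bd}(v)|$. This is the maximum degree of a UG and the maximum in-degree of a DAG.

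Throughout, variables have finitely many states and joint distributions on $V$ are strictly positive. A distribution $P$ is *compatible* with $\mathcal G$ if

$$P(x)=\prod_\tau \frac{\prod_K\psi_K(x_K)}{Z_\tau(x_{\mathrm{pa}(\tau)})}.\tag{1}$$

Here $\tau$ ranges over the chain components, and $K$ ranges over the sets that meet $\tau$ and satisfy $K\subseteq\mathrm{cl}(v)$ for all $v\in K\cap\tau$. The potentials $\psi_K$ are positive, and $Z_\tau$ is the sum of the numerator over $x_\tau$. Compatibility is equivalent to the global Markov property [1, 2]. We call (1) an *Ising factorization* if the variables are binary and only vertex and edge potentials occur.

Order the components as $\tau_1,\dots,\tau_r$ so that arrows point forwards, and put $V_j=\tau_1\cup\dots\cup\tau_j$. Then (1) gives

$$P(x_v\mid x_{V_j\setminus v})=P(x_v\mid x_{\mathrm{bd}(v)}),\qquad v\in\tau_j.\tag{2}$$

A *Markov blanket* of $v$ under $Q$ is a set $\mathrm{mb}(v)\subseteq V\setminus v$ with $Q(x_v\mid x_{V\setminus v})=Q(x_v\mid x_{\mathrm{mb}(v)})$.

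Let $\mathcal C_d$ be the class of distributions compatible with some CG of boundary size at most $d$. We write $P\equiv_kQ$ if $P$ and $Q$ have the same marginal on every set of at most $k$ variables.

**Example 1.** Take the path $b_1-\dots-b_n$ and add arrows $a_i\to b_i$. The boundary size is three for $n\ge3$. For $i<j$, the path $a_i\to b_i-\dots-b_j\leftarrow a_j$ is an induced subgraph, that is, a complex. Under a faithful distribution, a blanket of $a_1$ therefore contains $b_1,a_2,\dots,a_n$. The condition of [3] for $A=\{a_1\}$ requires $n+1$ variables to be observed together.

## 3. Structure Recovery from Small Marginals

We first record two standard facts.

**Lemma 2.** *We have $P=Q$ in each of the following cases:*

1. *$P\equiv_kQ$, and both are products of positive functions of at most $k$ variables each;*
2. *both are compatible with the same CG, and their marginals agree on every $\mathrm{cl}(v)$.*

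*Proof.* In case 1, $\sum_x(P-Q)\log(P/Q)=0$, and every term is nonnegative. In case 2, (2) shows that $P(x_{V_j})/Q(x_{V_j})$ does not depend on any variable of $\tau_j$. It therefore equals $P(x_{V_{j-1}})/Q(x_{V_{j-1}})$, and by induction it is 1. $\square$

Case 1, with $k=d+1$, covers UGs and DAGs of unknown structure. It does not cover Example 1, where $Z_\tau$ depends on $n$ variables. The next theorem allows such terms in one of the two distributions. Its test statistic is in the spirit of interaction screening [11].

**Theorem 3.** *Let $P$ be compatible with $\mathcal G$, and let $Q$ be any distribution, with Markov blankets $\mathrm{mb}(v)$. If $P$ and $Q$ agree on $\mathrm{cl}(v)\cup\mathrm{mb}(v)$ for every $v$, then $P=Q$.*

*Proof.* We show by downward induction that $f=P/Q$ depends only on $x_{V_j}$. Suppose that this holds for $D=V_j$, so that $f=P(x_D)/Q(x_D)$. For $v\in\tau_j$, put

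$$h(x)=\frac{P(x_v\mid x_{\mathrm{bd}(v)})}{Q(x_v\mid x_{V\setminus v})}.$$

Then $E_Qh=1$. Since $h$ depends only on $\mathrm{cl}(v)\cup\mathrm{mb}(v)$, also $E_Ph=1$. On the other hand, (2) gives

$$E_Ph=\sum_{x_D}f(x_D)\,Q(x_{D\setminus v})\,P(x_v\mid x_{\mathrm{bd}(v)})
=\sum_{x_{D\setminus v}}P(x_{D\setminus v})\sum_{x_v}\frac{P(x_v\mid x_{D\setminus v})^2}{Q(x_v\mid x_{D\setminus v})}.$$

By the Cauchy–Schwarz inequality, each inner sum is at least 1, with equality only if the two conditional distributions coincide. Hence they coincide, and $f$ does not depend on $x_v$. This holds for every $v\in\tau_j$, which completes the induction step. At $j=0$ we find that $f$ is constant. $\square$

Thus a distribution with blankets of size at most $b$ is distinguished from every other member of $\mathcal C_d$ by its marginals of $b+d+1$ variables.

**Example 1 (continued).** For every $n$, a distribution compatible with this CG which has the same seven-variable marginals as a Markov network of degree three is equal to that network.

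The main result shows what happens when both distributions may have large blankets.

**Theorem 4.** *(a) If $P,Q\in\mathcal C_2$ and $P\equiv_3Q$, then $P=Q$.*

*(b) For every $k\ge4$ and $\eta>0$, there are CGs $\mathcal G,\mathcal H$ with the same skeleton and boundary size at most three, and distributions $P,Q$ with Ising factorizations over $\mathcal G,\mathcal H$, respectively, such that:*

1. *$P\equiv_kQ$;*
2. *the total variation distance between $P$ and $Q$ exceeds $1-\eta$;*
3. *no CG of boundary size less than $k$ is compatible with both $P$ and $Q$. In particular, $\mathcal G$ and $\mathcal H$ are not Markov equivalent.*

The idea of (b) is as follows. A strongly coupled binary system is exposed to a random field $t=(t_v)$ under $P$ and to another field $u=(u_v)$ under $Q$. Its overall state is governed by $\sum_v\log t_v$ or $\sum_v\log u_v$. We arrange that small marginals depend on the fields only through certain low-order moments of $t_v^{\pm1}$ and $u_v^{\pm1}$, which do not control these sums. Lemmas 5 and 6 find the fields, Lemma 7 conceals them, and Lemma 8 reduces the boundary size to three.

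Let $t,u\in(0,\infty)^N$, call their indices *sites*, and put $T=\prod_vt_v$. A *$K$-polynomial* is a real linear combination of monomials $\prod_vt_v^{i_v}u_v^{j_v}$ with $i_v,j_v\in\{-1,0,1\}$, each involving at most $K$ sites. Its norm $\|\cdot\|$ is its largest absolute coefficient. For any function $F$, write $F^*(t,u)=F(u,t)$.

**Lemma 5.** *Fix $K$, and let $N$ be sufficiently large. Let $U_0,U_1$ be $K$-polynomials such that $U_0$ contains no negative power and $U_1$ no positive power of any $t_v$. Put*

$$F=\frac{U_0+TU_1}{1+T}.$$

*If $F(t,t)=0$ for all $t$ and $F+F^*\ge0$ everywhere, then $U_0=U_1=0$.*

*Proof.* Suppose otherwise, and normalize so that $\max(\|U_0\|,\|U_1\|)=1$. Constants in this proof depend only on $K$. A quantity is *negligible* if it is $O(e^{-cN})$ for some constant $c>0$.

We have $U_0(t,t)=-TU_1(t,t)$. Monomials on the left involve at most $K$ sites, and those on the right involve at least $N-K$. So for $N>2K$,

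$$U_0(t,t)=U_1(t,t)=0.\tag{3}$$

We use three laws for the pair $(t_v,u_v)$ at one site.

- Under $\lambda_0$, the two coordinates are independent and take the values $\frac12,1,4$ with probabilities $\frac58,\frac18,\frac28$. Then $Et_v=Et_v^{-1}$ and $E\log t_v<0$, and likewise for $u_v$.
- The law $\lambda_1$ is the image of $\lambda_0$ under inversion of both coordinates.
- The law $\lambda_2$ is proportional to the measure with mass 30 at each point of $\{\frac12,1,2\}^2$, an additional mass 1066 at $(\frac12,2)$, and mass 117 at each of $(18,\frac92)$ and $(\frac29,\frac1{18})$.

The last measure is invariant under $(t_v,u_v)\mapsto(u_v^{-1},t_v^{-1})$. The integrals of $t_v-u_v$, of $t_v/u_v-1$, and of $\log t_v$ against it are $-1599+1599$, $97.5-799.5+702$, and $-832\log2$. Hence under $\lambda_2$,

$$Et_v=Eu_v,\quad Et_v^{-1}=Eu_v^{-1},\quad E(t_v/u_v)=1,\quad E\log t_v<0<E\log u_v.\tag{4}$$

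Let $E_j$ denote expectation when the sites are independent with law $\lambda_j$. Every $K$-polynomial $W$ satisfies

$$\|W\|\le O(N^K)\,E_j|W|.\tag{5}$$

Indeed, the support of $\lambda_j$ contains a $3\times3$ grid, so the nine one-site monomials are linearly independent in $L^2(\lambda_j)$. Choose an orthonormal basis of their span that contains 1. Then $W$ is a combination of the $O(N^K)$ products of basis functions with at most $K$ nonconstant factors. These products are orthonormal and bounded on the support, so each coefficient is $O(E_j|W|)$. They also have bounded norm, which gives (5).

With $p=T/(1+T)$, we have

$$F+F^*=(1-p)U_0+pU_1+(1-p^*)U_0^*+p^*U_1^*.$$

For $0<h\le1$ we have $p\le T^h$ and $1-p\le T^{-h}$. Taking $h$ small shows that $E_jp$ is negligible if $E_j\log t_v<0$, and that $E_j(1-p)$ is negligible if $E_j\log t_v>0$. The same holds for $p^*$ and $u_v$. Put

$$W_0=U_0+U_0^*,\qquad W_1=U_1+U_1^*,\qquad W_2=U_0+U_1^*.$$

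The polynomials $U_i,U_i^*$ are $O(N^K)$ on the three supports, so $E_j|F+F^*-W_j|$ is negligible for $j=0,1,2$. Since $F+F^*\ge0$, the negative part of $W_j$ has negligible $E_j$-expectation. By (5), it follows that $\|W_j\|$ is negligible whenever $E_jW_j$ has a negligible upper bound.

The one-site factors in $U_0$ are $t_v^iu_v^j$ with $i\in\{0,1\}$. By (4), the $\lambda_2$-expectation of such a factor depends only on $i+j$. Thus $E_2U_0$ is a linear function of the coefficients of $U_0(t,t)$, and it vanishes by (3). The same argument applies to $U_1^*$, whose factors have $j\in\{-1,0\}$. Hence $E_2W_2=0$, and $\|W_2\|$ is negligible.

Next, $W_0+W_1=W_2+W_2^*$, and $E_0$ and $E_1$ agree on $K$-polynomials. Therefore

$$E_0W_0=-E_1W_1+E_1(W_2+W_2^*).$$

The right side has a negligible upper bound, so $\|W_0\|$ is negligible.

It follows that $U_0-U_1=W_0-W_2^*$ has negligible norm. A monomial involving some $t_v$ cannot occur in both $U_0$ and $U_1$, so its coefficient in $U_0$ is negligible. Since $\|U_0+U_0^*\|$ is negligible, the same is true of monomials involving some $u_v$ and of the constant term. Thus $\|U_0\|$ and $\|U_1\|$ are both negligible, a contradiction for large $N$. $\square$

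Now take the sites to be the vertices of the square torus $\mathbb Z_n^2$, with $n$ even and $N=n^2$. For $y\in\{0,1\}^N$, let $\mathrm{cut}(y)$ be the number of edges whose ends have different values. For $0<\varepsilon<1$, put

$$\mu(y)=\varepsilon^{\mathrm{cut}(y)},\qquad M_t(y)=\frac{\mu(y)t^y}{Z(t)},$$

where $t^y=\prod_vt_v^{y_v}$ and $Z(t)$ is the normalizing constant. A *probe of order $L$* is a function

$$R(y,t,u)=\mathbf 1[y_I=b]\prod_{v\in J}t_v^{1-2b_v}\prod_{v\in J'}u_v^{1-2b_v},$$

where $|I|\le L$, $J,J'\subseteq I$, and $b\in\{0,1\}^I$.

**Lemma 6.** *For every $L$ there are $n$, $\varepsilon$, and a probability law $\pi$ with rational weights on finitely many pairs of positive rational vectors $t\ne u$, such that every probe of order $L$ satisfies*

$$E_\pi\sum_y\bigl(M_t(y)-M_u(y)\bigr)R(y,t,u)=0.\tag{6}$$

*Proof.* Put $D=5L$ and $K=D^2+L$. Fix an even $n>2D$ large enough for Lemma 5. Define

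$$F_R(t,u)=\sum_yM_t(y)\bigl(R(y,t,u)-R(y,u,t)\bigr),$$

and let $\mathcal F_\varepsilon$ be the span of these functions. Its members vanish at $t=u$. We claim that, for small $\varepsilon$, no nonzero $F\in\mathcal F_\varepsilon$ satisfies $F+F^*\ge0$ everywhere.

Let $y^J$ be $y$ with the coordinates in $J$ flipped. Multiplying $t^y$ by $\prod_{v\in J}t_v^{1-2y_v}$ gives $t^{y^J}$. Moreover, $\mu(y^J)/\mu(y)$ depends only on the sites in $J$ and their neighbours. Changing the summation variable to $y^J$, we can therefore write every $F\in\mathcal F_\varepsilon$ as

$$F=\frac1{Z(t)}\sum_{y,\gamma}c(y,\gamma)\,t^yu^\gamma,\qquad c(y,\gamma)=\mu(y)h_\gamma(y).\tag{7}$$

Here $\gamma\in\{-1,0,1\}^N$ has at most $L$ nonzero entries, and $h_\gamma$ is a polynomial of degree at most $D$.

If the claim fails, choose counterexamples along a sequence $\varepsilon\to0$, normalized by $\max|c|=1$. Pass to a subsequence on which the coefficients converge. The function $h_\gamma$ is determined linearly by its values at points with at most $D$ ones, and these points have cut at most $4D$. Hence

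$$|c(y,\gamma)|\le C_{N,D}\,\varepsilon^{\mathrm{cut}(y)-4D}.$$

The limiting coefficients thus vanish unless $\mathrm{cut}(y)\le4D$.

Such a $y$ has at most $2D$ nonconstant rows and columns in total. Since $n>2D$, it has a constant row and a constant column, and all constant rows and columns share one value. So $y$ differs from a constant vector in at most $D^2$ sites.

Also $Z(t)\to1+T$. The limit of (7) therefore has the form $(U_0+TU_1)/(1+T)$ of Lemma 5, where $U_0$ collects the $y$ near the zero vector and $TU_1$ those near the all-one vector. The polynomials $U_0,U_1$ are not both zero, and both hypotheses on $F$ pass to the limit. This contradicts Lemma 5 and proves the claim.

Fix a small rational $\varepsilon$. From the functions $F_R+F_R^*$, select a basis of their span, and let $\Phi(t,u)$ be the vector of its values. Then 0 lies in the convex hull of the vectors $\Phi(t,u)$ with $t\ne u$ rational. Otherwise, a separating hyperplane and continuity would give a nonzero, everywhere nonnegative member of the span, contrary to the claim.

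These vectors are rational, so 0 is a finite convex combination of them with rational weights. Symmetrize the weights under $(t,u)\mapsto(u,t)$ to obtain $\pi$. Then $E_\pi F_R=0$, and by symmetry $E_\pi F_R$ is the left side of (6). $\square$

Colour the faces of the torus as a chessboard. Each edge lies in one black face, so $\mu$ is a product of factors of four variables, and each $y_v$ occurs in two of them. We now add binary vectors $\xi,w,w'$ and products of positive factors $\Psi(\xi,y,w)$ and $\Psi'(\xi,y,w')$. Writing $|\xi|$ for the length of $\xi$, set

$$P_0=2^{-|\xi|}\,\frac{\mu\Psi}{\sum_{y,w}\mu\Psi}\,\frac{\Psi'}{\sum_{w'}\Psi'},\qquad
Q_0=2^{-|\xi|}\,\frac{\mu\Psi'}{\sum_{y,w'}\mu\Psi'}\,\frac{\Psi}{\sum_w\Psi}.\tag{8}$$

The *scope* of a factor is its set of arguments. The next construction uses replicated secret sharing [12] and the distribution of monomials among parties from [13]. Protection against a bounded number of observations is the theme of [14].

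**Lemma 7.** *For every $k$, one can choose $n,\varepsilon,\Psi,\Psi'$ so that:*

1. *each $y_v$ occurs in one factor of $\Psi$ and one of $\Psi'$, each bit of $w$ or $w'$ occurs in two factors, and each bit of $\xi$ occurs in some factor;*
2. *$P_0\ne Q_0$;*
3. *$P_0$ and $Q_0$ agree on the union of the scopes of any $k$ factors of $\mu,\Psi,\Psi'$.*

*Proof.* We proceed in four steps.

*Step 1: Encoding the fields.* Apply Lemma 6 with $L=4k$. List the support of $\pi$ with multiplicities proportional to its weights. Pad the list with pairs $t=u=(1,\dots,1)$ to obtain $(t(s),u(s))$, indexed by $s\in\mathbb F_2^\ell$. Then (6) holds for uniform $s$, and $\ell$ can be as large as we wish.

Attach two *devices* $g=(v,1),(v,2)$ to each site $v$. Put $r_{(v,1)}=t_v$, $r_{(v,2)}=u_v$, and

$$\theta_g(s)=\frac{r_g(s)-1}{r_g(s)+1},\qquad \phi_g=1+(2y_v-1)\theta_g(s).$$

As a function of $y_v$, $\phi_g$ is proportional to $r_g^{y_v}$. We also have

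$$\frac1{\phi_g}=\frac{1+r_g^{1-2y_v}}2,\qquad \frac{\theta_g}{\phi_g}=(2y_v-1)\Bigl(1-\frac1{\phi_g}\Bigr).\tag{9}$$

Let $h\ge2$ be a common denominator of the $\theta_g(s)$. It does not depend on $\ell$, and $|\theta_g|\le(h-1)/h$. For large $\ell$ there is an integer $q$ with $(h-1)q\le2^{\ell-1}<hq$. Put $\rho=2^{\ell-1}/(hq)<1$. Then $2^\ell\theta_g(s)/\rho$ is an even integer of absolute value at most $2^\ell$. So there are Boolean functions $f_g$ with

$$\sum_{z\in\mathbb F_2^\ell}(-1)^{f_g(s,z)}=2^\ell\theta_g(s)/\rho.\tag{10}$$

*Step 2: Sharing the index $s$.* Let $m=2\ell k+1$. The vector $\xi$ consists of one block $\xi_S\in\mathbb F_2^{\ell(2N+1)}$ for each $k$-subset $S$ of $\{1,\dots,m\}$. Define $s$ and $\zeta_g\in\mathbb F_2^\ell$ by

$$\sum_S\xi_S=\bigl(s,(\zeta_g)_g\bigr),$$

and put $\xi^{(i)}=(\xi_S:i\notin S)$.

For fixed $z$, the function $f_g(s,z+\zeta_g)$ is a polynomial over $\mathbb F_2$ of degree at most $2\ell$ in the bits of $\xi$. Each monomial uses at most $2\ell$ blocks, and their sets $S$ all miss some index $i$. Assigning the monomial to such an index gives

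$$f_g(s,z+\zeta_g)=\sum_{i=1}^mf_{g,i}(z,\xi^{(i)}).\tag{11}$$

*Step 3: The factors.* For every unordered pair $\{i,j\}\subseteq\{1,\dots,m\}$, device $g$ has its own *wire* $(z_{ij},\sigma_{ij})\in\mathbb F_2^\ell\times\{\pm1\}$. It has $m$ factors $\psi_{g,i}=\alpha_i+\beta_i$, where

$$\alpha_i=\delta+\sum_z\mathbf 1[z_{ij}=z\text{ for all }j\ne i],$$

$$\beta_i=\kappa e_i\Bigl(\prod_{j\ne i}\sigma_{ij}\Bigr)\sum_z\mathbf 1[z_{ij}=z\text{ for all }j\ne i]\,(-1)^{f_{g,i}(z,\xi^{(i)})}.$$

Here $e_1=2y_v-1$ and $e_i=1$ for $i>1$. The factors are positive for $\delta>0$ and $0<\kappa<1$. Let $\Psi$ and $w$ collect the factors and wires of the devices $(v,1)$, and let $\Psi'$ and $w'$ collect those of the devices $(v,2)$. Assertion 1 holds.

Expand $\prod_i(\alpha_i+\beta_i)$ and sum over the wires. A term containing both $\alpha_i$ and $\beta_j$ vanishes on summing over $\sigma_{ij}$. The term $\prod_i\alpha_i$ gives a constant $Z_\delta$, which tends to $Z_0=2^{\ell+\binom m2}$ as $\delta\to0$. In the term $\prod_i\beta_i$, the signs $\sigma_{ij}$ cancel and all $z_{ij}$ must be equal. By (10) and (11), this term gives $\kappa^mZ_0(2y_v-1)\theta_g(s)/\rho$.

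Choose $\delta$ so small that $\rho Z_\delta<Z_0$, and set $\kappa^m=\rho Z_\delta/Z_0$. Then

$$\sum_{\text{wires of }g}\ \prod_i\psi_{g,i}=Z_\delta\,\phi_g.$$

Given $\xi$, the law of $y$ is therefore $M_{t(s)}$ under $P_0$ and $M_{u(s)}$ under $Q_0$. These differ when $t(s)\ne u(s)$, which proves assertion 2. Given $(\xi,y)$, the devices are independent under both distributions, with the same laws $\prod_i\psi_{g,i}/(Z_\delta\phi_g)$.

*Step 4: The marginals.* Fix $k$ factors. Choose a $k$-set $S_0$ containing the index $i$ of each selected factor $\psi_{g,i}$. Let $\Gamma$ be the set of devices involved. Let $I$ consist of their sites and the sites of the selected faces, so that $|I|\le4k$. Put $\xi^\circ=(\xi_S:S\ne S_0)$, and let $w_g^\circ$ be the wires of $g$ with an end in $S_0$.

For $i\in S_0$, the vector $\xi^{(i)}$ is part of $\xi^\circ$. It therefore suffices to compare the laws of $(\xi^\circ,y_I,(w_g^\circ)_{g\in\Gamma})$.

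For $g\in\Gamma$, sum $\prod_{i\notin S_0}(\alpha_i+\beta_i)$ over the wires with both ends outside $S_0$. Again only the two unmixed terms survive. The first does not depend on $\xi$. The second is a linear combination, over $z$, of the signs

$$\prod_{i\notin S_0}(-1)^{f_{g,i}(z,\xi^{(i)})}=(-1)^{f_g(s,z+\zeta_g)}\prod_{i\in S_0}(-1)^{f_{g,i}(z,\xi^{(i)})}.$$

Consequently, the probability of $w_g^\circ$ given $(\xi,y)$ has the form

$$\frac{a+\sum_za_z(-1)^{f_g(s,z+\zeta_g)}}{\phi_g},\tag{12}$$

where $a$ and $a_z$ depend only on $(g,\xi^\circ,y_v,w_g^\circ)$.

Given $\xi^\circ$, the omitted block $\xi_{S_0}$ makes $s$ and all the $\zeta_g$ independent and uniform. The conditional law of $y$ depends only on $s$, so the $\zeta_g$ remain independent and uniform given $(\xi^\circ,s,y)$. We may thus average (12) over $\zeta_g$ separately for each device. By (10), each sign averages to $\theta_g(s)/\rho$. By (9), the result is an affine function of $r_g(s)^{1-2y_v}$ whose coefficients do not depend on $s$.

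Fix $\xi^\circ$, a value $b$ of $y_I$, and values of the $w_g^\circ$. The product of these affine functions with $\mathbf 1[y_I=b]$ is a linear combination $\widetilde R$ of probes of order $4k$. Given $\xi^\circ$, the probabilities of the fixed values under $P_0$ and $Q_0$ are, respectively,

$$E_s\sum_yM_{t(s)}(y)\widetilde R(y,t(s),u(s))\quad\text{and}\quad E_s\sum_yM_{u(s)}(y)\widetilde R(y,t(s),u(s)).$$

They are equal by (6). Since $\xi^\circ$ is uniform under both distributions, assertion 3 follows. $\square$

It remains to replace large factors by pairwise networks. Such simulations are well known [15, 16]. We include a proof because we need one that is both exact and strictly positive.

**Lemma 8.** *Every positive function $\psi$ of binary variables $x_1,\dots,x_r$ is obtained by summing new binary variables out of a product of positive vertex and edge potentials. The graph can be chosen so that new vertices have degree at most three, and each $x_i$ has no vertex potential and only one edge, which leads to a new vertex.*

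*Proof.* Take a circuit of AND and NOT gates with one output $o_b=\mathbf 1[x=b]$ for each $b\in\{0,1\}^r$. Represent copying and negation by edges with penalty 0 if satisfied and 1 otherwise. Copy each input first, and use binary trees of copying edges for repeated uses of a bit. Represent $z_3=z_1z_2$ by a triangle with penalty

$$z_1z_2-2z_1z_3-2z_2z_3+3z_3,$$

each vertex of which has one further edge. The degree conditions hold. The total penalty $\mathcal E(x,z)$, where $z$ denotes all new variables, is nonnegative. For each $x$, it vanishes only at the correct evaluation of the circuit.

For $a\in\mathbb R^{\{0,1\}^r}$ and $\omega>0$, put

$$H_\omega(a)_x=\log\sum_z\omega^{\mathcal E(x,z)}\exp\Bigl(\sum_ba_bo_b\Bigr).$$

As $\omega\to0$, the map $H_\omega$ tends to the identity uniformly on compact sets. For small $\omega$, the map $a\mapsto a-H_\omega(a)+\log\psi$ therefore sends the cube $\|a-\log\psi\|_\infty\le1$ into itself. Brouwer's theorem gives a fixed point, at which $H_\omega(a)=\log\psi$. $\square$

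*Proof of Theorem 4.* (a) A chain component with $r$ vertices has at least $r-1$ lines. These contribute at least $2r-2$ to $\sum_{v\in\tau}|\mathrm{bd}(v)|\le2r$, so at most two arrows enter the component. Every factor in (1), including $Z_\tau$, thus involves at most three variables, and Lemma 2(1) applies.

(b) Take the distributions of Lemma 7, and replace each factor by its own network from Lemma 8. Divide the vertices into four sets:

- $X$ contains the bits of $\xi$;
- $Y$ contains $y$ and the new vertices of the factors of $\mu$;
- $A$ contains $w$ and the new vertices of the factors of $\Psi$;
- $B$ contains $w'$ and the new vertices of the factors of $\Psi'$.

The common skeleton is the union of the networks. Form $\mathcal G$ from the ordered blocks $(X,\ Y\cup A,\ B)$ and $\mathcal H$ from $(X,\ Y\cup B,\ A)$. Edges within a block are lines, and edges between blocks point forwards. Both graphs are CGs.

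Vertices of $X$ have empty boundaries. New vertices have degree at most three, and bits of $w,w'$ have degree two. Each $y_v$ has four edges, one of which is an outgoing arrow. Both boundary sizes are therefore at most three.

Define $P$ and $Q$ by (8), with each factor replaced by the product of its network potentials and with the new vertices of each block included in its normalizing sum. The values of these sums are unchanged. Each sum splits over the chain components of its block, so we obtain Ising factorizations over $\mathcal G$ and $\mathcal H$.

The original variables have laws $P_0$ and $Q_0$. Given these variables, the new vertices of different networks are independent. The conditional law of each network depends only on the scope of its factor, and it is the same under $P$ and $Q$. Any $k$ vertices lie in at most $k$ networks, so Lemma 7 gives $P\equiv_kQ$ and $P\ne Q$.

Now replace both models by many independent copies. This preserves the boundary sizes and the relation $\equiv_k$. By the law of large numbers, the total variation distance tends to 1. This proves assertions 1 and 2. Finally, if both distributions were compatible with a CG of boundary size less than $k$, then Lemma 2(2) would give $P=Q$. This proves assertion 3. $\square$

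By Theorem 4(b), no rule based on the exact marginals of $k$ variables can return, for every member of $\mathcal C_3$, a compatible CG of boundary size less than $k$, although one of boundary size at most three always exists.

## 4. Discussion

Sparse UG and DAG distributions are determined by their small marginals. For CGs, this property holds up to boundary size two and fails from boundary size three onwards. A survey that records at most $k$ variables for each independent respondent produces identically distributed data under the two models of Theorem 4(b), even if the questions are chosen adaptively. Yet a single complete response distinguishes them with error probability less than $\eta$.

A guarantee for split questionnaires therefore needs an assumption beyond small boundaries and positivity. Faithfulness is one such assumption, so the distributions in Theorem 4(b) cannot both be faithful when $k\ge6$. Theorem 3 gives another, close in spirit to the condition of [3]: it is enough that the true distribution has small Markov blankets.

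Our construction uses very many variables, and the compactness argument in Lemma 6 gives no explicit bound on their number. Also, the vertices of $X$ have many children. We do not know how fast the necessary questionnaire length grows with $|V|$, or whether a bounded length suffices when the number of children is bounded as well.
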